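\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\allowdisplaybreaks

\title{Nonconvex-Strongly-Concave Minimax Problems under Strong Growth:\\ A Separation from the Deterministic Rate and Improved Complexities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic nonconvex-strongly-concave minimax problems in which each of the two partial gradients satisfies the Strong Growth Condition (SGC). Wang, Balasubramanian, Ma and Razaviyayn found that their descent ascent methods keep their deterministic complexities under this condition. We ask whether the same holds for the \emph{optimal} complexity, which is $\tilde\Theta(\kappa^{1/2}\epsilon^{-2})$ with exact gradients and condition number $\kappa$. In minimization the answer is yes. For minimax problems we show that it is no: even with growth constants equal to $2$, every zero-respecting algorithm needs $\Omega(\kappa^{13/24}\epsilon^{-2})$ stochastic gradients. We then show that most of the acceleration can be kept. Our algorithm uses $\tO((\rho_1+\rho_2)\kappa^{3/5}\epsilon^{-2})$ stochastic gradients or $\tO((\rho_1d_1+\rho_2d_2)\kappa^{3/5}\epsilon^{-2})$ function values, where $\rho_i$ and $d_i$ are the growth constant and the dimension of block $i$. The earlier bound was quadratic in $\kappa$.
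\end{abstract}

\section{Introduction}

A stochastic gradient satisfies the Strong Growth Condition if its second moment is at most a constant times the squared norm of the true gradient. The condition models training problems in which all samples can be fitted at once. It also describes the noise of random-direction gradient estimators \cite{NS17}. In smooth minimization such noise is essentially free: gradient descent and Nesterov's accelerated method both keep their deterministic rates, up to the growth constant \cite{VBS19,MPS24}.

This paper concerns the minimax problem
\begin{equation}\label{problem}
\min_{x\in\R^{d_1}}\max_{y\in\R^{d_2}} f(x,y)=\E_\xi F(x,y,\xi),
\end{equation}
where $f$ is $\ell$-smooth, possibly nonconvex in $x$, and $\tau$-strongly concave in $y$. We write $\kappa=\ell/\tau$. Wang et al.\ \cite{WBMR} imposed SGC separately on $\nabla_xF$ and $\nabla_yF$, with constants $\rho_1$ and $\rho_2$. Their zeroth-order methods then have the same complexity as without noise, the better bound being $\tO((\kappa\rho_1d_1+\kappa^2\rho_2d_2)\epsilon^{-2})$. These methods are not accelerated, which leaves the following question.
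\begin{quote}
\emph{Does blockwise strong growth make problem \eqref{problem} as easy as its deterministic version, or is this true only for slow algorithms?}
\end{quote}

The two neighboring settings are now well understood. Let $\Delta$ be the initial primal gap. With exact gradients the complexity is $\tilde\Theta(\sqrt\kappa\,\ell\Delta\epsilon^{-2})$ \cite{LJJ20b,ZYGKH21,LTZJ21}. With variance bounded by $\sigma^2$, the leading stochastic term is $\kappa\ell\Delta\sigma^2\epsilon^{-4}$. Linear dependence on $\kappa$ was attained in \cite{ZAG22} and recently shown to be necessary in \cite{Zhou26,ZWY26,Wu26}. Those lower bounds conceal a dual signal of size $\epsilon/\sqrt\kappa$ behind noise of a fixed size. Blockwise SGC rules this out, because an algorithm can remove the dual noise by maximizing over $y$. SGC has also been studied for strongly-convex-strongly-concave zeroth-order problems \cite{SBDGL24}. For \eqref{problem} under blockwise SGC, we know of no upper bound better than that of \cite{WBMR}, and of no lower bound that grows faster than $\sqrt\kappa$.

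{\bf Our Contributions.} Table \ref{tab} places our results among the existing ones.
\begin{enumerate}[(i)]
\item We prove that zero-respecting algorithms need $\Omega(\rho\,\kappa^{13/24}\ell\Delta\epsilon^{-2})$ stochastic gradients when $\rho_1=\rho_2=\rho\ge2$. This class contains the optimal deterministic methods and $13/24>1/2$, so strong growth has a polynomial price.
\item We give a stochastic accelerated proximal point method, \texttt{SAPP}, and its zeroth-order version, \texttt{ZO-SAPP}. Both depend on the condition number as $\kappa^{3/5}$. This improves each of the two terms in the bound of \cite{WBMR}. The individual samples need not be concave or have Lipschitz gradients.
\item We show that the rate $\sqrt\kappa$ returns when the primal gradient is exact. The loss therefore depends on the noise of the minimizing player, although $\kappa$ describes the maximizing player.
\end{enumerate}

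\begin{table}[t]
\centering\small
\begin{tabular}{llll}
Result & Order & Noise & Complexity\\\hline
\cite{LJJ20b,ZYGKH21,LTZJ21} & 1st & none & $\tilde\Theta(\kappa^{1/2}\epsilon^{-2})$\\
\texttt{ZO-SGDA} \cite{WBMR} & 0th & SGC & $\cO((\rho_1d_1+\rho_2d_2)\kappa^5\epsilon^{-2})$\\
\texttt{ZO-SGDMSA} \cite{WBMR} & 0th & SGC & $\tO((\rho_1d_1\kappa+\rho_2d_2\kappa^2)\epsilon^{-2})$\\\hline
Theorem \ref{thm:lower} (zero-respecting) & 1st & SGC, $\rho_1=\rho_2=\rho\ge2$ & $\Omega(\rho\kappa^{13/24}\epsilon^{-2})$\\
Theorem \ref{thm:upper} (\texttt{SAPP}) & 1st & SGC & $\tO((\rho_1+\rho_2)\kappa^{3/5}\epsilon^{-2})$\\
Theorem \ref{thm:upper} (\texttt{ZO-SAPP}) & 0th & SGC & $\tO((\rho_1d_1+\rho_2d_2)\kappa^{3/5}\epsilon^{-2})$\\
Proposition \ref{prop:one} & 1st & SGC, $\rho_1=1$ & $\tO(\rho_2\kappa^{1/2}\epsilon^{-2})$\\\hline
\end{tabular}
\caption{Oracle calls needed to find an $\epsilon$-stationary point, for fixed $\ell$ and $\Delta$.}\label{tab}
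\end{table}

Section \ref{sec:prelim} fixes the assumptions and oracles. Section \ref{sec:lower} presents the hard instance, Section \ref{sec:upper} the algorithm, and Section \ref{sec:concl} what remains open. All theorems are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $g(x)=\max_yf(x,y)$ and let $y^*(x)$ be the maximizer. Unmarked norms are Euclidean, and algorithms start at the origin.

\begin{assumption}\label{A1}
The gradient $\nabla f$ is $\ell$-Lipschitz, and $f(x,\cdot)$ is $\tau$-strongly concave for every $x$. Moreover, $g(0)-\inf g\le\Delta$ and $\|y^*(0)\|\le D$.
\end{assumption}

\begin{assumption}[Blockwise SGC \cite{WBMR}]\label{A2}
Each $F(\cdot,\cdot,\xi)$ is continuously differentiable, $\E F=f$, $\E\nabla F=\nabla f$, and at every point
\[
\E\|\nabla_xF\|^2\le\rho_1\|\nabla_xf\|^2,\qquad \E\|\nabla_yF\|^2\le\rho_2\|\nabla_yf\|^2 .
\]
\end{assumption}

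We leave $y$ unconstrained. At an active constraint $\nabla_yf$ need not vanish, and SGC would not control the noise at the solution. Throughout, $\epsilon^2\le\ell\Delta$. The notation $\tO$ hides powers of logarithms of $\kappa$, $\ell\Delta/\epsilon^2$ and $2+\ell D/\epsilon$, and in the appendix also of the inverse accuracies.

\subsection{Zeroth-order gradient estimator}

With $u\sim N(0,I_{d_1})$ and a smoothing parameter $\mu>0$, we use the symmetric form \cite{NS17,Sha17} of the Gaussian estimator,
\[
G_\mu=\frac{F(x+\mu u,y,\xi)-F(x-\mu u,y,\xi)}{2\mu}\,u .
\]
Put $e_\mu=\ell^2\mu^2(d_1+d_2)$ and let $\delta\in(0,1]$. By Lemma \ref{lem:zo}, the average $G$ of $\lceil12\rho_1d_1/\delta\rceil$ independent copies satisfies
\begin{equation}\label{estimate}
\|\E G-\nabla_xf\|^2\le e_\mu,\qquad \E\|G-\nabla_xf\|^2\le\delta\|\nabla_xf\|^2+2e_\mu .
\end{equation}
We call such a $G$ a \emph{$\delta$-estimate} of $\nabla_xf$, and treat $\nabla_yf$ in the same way. With a first-order oracle, an average of $\lceil\rho_i/\delta\rceil$ stochastic gradients is a $\delta$-estimate with $e_\mu=0$.

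\subsection{Complexity Measure}

\begin{definition}
A random point $\hat x$ is $\epsilon$-stationary if $\E\|\nabla g(\hat x)\|^2\le\epsilon^2$.
\end{definition}

We count the expected number of oracle calls. The lower bound applies to the algorithm class used in \cite{LTZJ21,Zhou26,ZWY26}.

\begin{definition}
A first-order call at $z$ draws a fresh sample $\xi$ and returns $\nabla F(z,\xi)$. A coordinate is \emph{revealed} once it is nonzero in some answer. A possibly randomized algorithm is \emph{zero-respecting} if its queries and its output vanish on all coordinates not yet revealed.
\end{definition}

Such an algorithm may give arbitrary values to the revealed coordinates. The class covers momentum, extragradient, mini-batching, multilevel estimators and coordinatewise adaptive steps.

\section{A Lower Bound for Stochastic Minimax Problems}\label{sec:lower}

\subsection{The hard instance}

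Fix a $C^2$ function $\chi:\R\to[0,1]$ with $\chi(0)=1$ and $\chi(t)=0$ for $|t|\ge1/2$. Let $A=\max\{12,\|\chi'\|_\infty,\|\chi''\|_\infty\}$. For $K\ge2$, $\omega\in(0,1]$ and $x,y\in\R^n$, put $\gamma=1-1/K$ and $x_{n+1}=0$, and define the \emph{chain}
\[
C_{n,K,\omega}(x,y)=\sum_{i=1}^n\Big[\omega y_i(x_i-\gamma x_{i+1})-\frac{\omega^2y_i^2}{K^2}\Big]-Kx_1-\sum_{i=2}^n\Big[x_i-\frac{\sin(Ax_i)}{A}\,\chi\Big(\frac{\omega y_{i-1}}K\Big)\Big].
\]

Let $m\ge(40A)^2$ be an integer and $s=6m^2$. For $p=(p_0,\dots,p_m)$, set
\[
Q(p)=\tfrac12\big(p_0/\sqrt m-p_1\big)^2+\tfrac12\sum_{k=2}^m(p_{k-1}-p_k)^2+\tfrac12m^{-12}\|p\|^2 .
\]
Let $\Psi$ be the odd function with $\Psi(t)=t$ on $[0,s]$ and $\Psi(t)=s+s\tanh(t/s-1)$ for $t\ge s$. It is $C^2$, with $|\Psi|\le2s$, $|\Psi'|\le1$ and $|\Psi''|\le1/s$. Let $\Upsilon$ be the Huber function with $\Upsilon(0)=0$ and $\Upsilon'(t)=\max\{-3,\min\{12t,3\}\}$.

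Now take $K=m^{11/2}$, $\omega=m^{-1/2}$ and $\gamma=1-1/K$. The primal variable is $X=(x,u)\in\R^n\times\R^{nm}$. The dual variable is $Y=(y,v,p^1,q^1,\dots,p^n,q^n)$, where $y\in\R^n$, $v\in\R^{nm}$ and $p^i,q^i\in\R^{m+1}$. The objective is
\begin{equation}\label{instance}
\begin{aligned}
f(X,Y)={}&C_{n,K,\omega}(x,y)+\frac1m\,C_{nm,m^6,1}(\sqrt m\,u,\sqrt m\,v)\\
&+\sum_{i=1}^n\Big[\Psi(x_i-\gamma x_{i+1})\Psi(p_0^i)-(|p^i_0|-s)_+^2-Q(p^i)\Big]
+\sum_{i=1}^n\Big[x_iq^i_0-\Upsilon(q_0^i)-Q(q^i)\Big].
\end{aligned}
\end{equation}

An algorithm has to follow the first chain, $x_1\to y_1\to x_2\to\cdots\to x_n$. The signal that leads from $x_i$ to $y_i$ is $\omega x_i$. The blocks $p^i$ and $q^i$ are \emph{decoys}, for small and large $|x_i|$ respectively. For $m$ calls they keep the dual gradient about $\sqrt m$ times larger than this signal. SGC then allows the oracle to withhold the signal for about $m$ calls.

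The force that $p^i$ exerts on $x_i$ is passed on to $x_{i+1}$, so that the decoy creates no stationary points. This opens a shortcut $x_i\to p^i_0\to x_{i+1}$ through the \emph{primal} gradient. The function $\Psi$ caps the shortcut signal at $12m^2$, while the second chain keeps the primal gradient above $m^{5/2}/2$. Hence the shortcut can also be withheld for about $m$ calls.

The weak coupling $\omega$ makes the first chain a factor $\sqrt m$ shorter than the deterministic worst case, but each link takes $m$ times longer. The net gain is $\sqrt m\asymp\kappa^{1/24}$.

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\kappa_0>0$ such that the following holds whenever $\kappa\ge\kappa_0$, $\rho\ge2$ and $\epsilon^2\le\ell\Delta$. There is a problem satisfying Assumptions \ref{A1} and \ref{A2}, with $D=0$ and $\rho_1=\rho_2=\rho$, on which every zero-respecting algorithm that returns an $\epsilon$-stationary point makes, in expectation, at least
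\[
c_0\,\rho\,\kappa^{13/24}\,\frac{\ell\Delta}{\epsilon^2}
\]
first-order calls.
\end{theorem}

\begin{remark}
Long chains with a weak nonconvex term go back to \cite{CDHS21}, and minimax chains of this kind to \cite{ZYGKH21,LTZJ21}. Withholding a coordinate by a coin toss is due to \cite{ACDFSW23}. The new difficulty here is that the noise budget depends on the query. The instance must keep both partial gradients large at every informative query, however large that query is.
\end{remark}

\section{Zeroth-order Algorithms for Stochastic Minimax Problems}\label{sec:upper}

For $\lambda=(\lambda_1,\lambda_2)$ with $\lambda_1\ge2\ell$ and $\lambda_2>0$, and a center $(c,w)$, let $Z_\lambda(c,w)$ be the saddle point of
\[
f(x,y)+\frac{\lambda_1}2\|x-c\|^2-\frac{\lambda_2}2\|y-w\|^2 .
\]
Algorithm \ref{alg} uses a routine $\mathtt{Prox}(\lambda_1,c,\delta)$ that approximately minimizes $g+\frac{\lambda_1}2\|\cdot-c\|^2$. The routine has three layers, whose parameters are given in Appendix \ref{app:upper}.
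\begin{enumerate}
\item The top layer runs $\tO(\kappa^{3/10})$ accelerated steps on the dual center $w$. Each step estimates $Z_\lambda(c,w)$ with $\lambda_2=\ell\kappa^{-2/5}$ (Lemma \ref{lem:top}).
\item The middle layer computes $Z_\lambda$ by $\tO(M)$ proximal steps, where $M=4\kappa^{1/5}$. Each step estimates a point $Z_{M\lambda}$ (Lemma \ref{lem:middle}).
\item The bottom layer computes $Z_{M\lambda}$. Its two variables are weakly coupled, so a fixed-point iteration converges quickly. The maximization over $y$ takes $\tO(\kappa^{1/10})$ accelerated steps (Lemma \ref{lem:bottom}).
\end{enumerate}
The output of each of the two lower layers is made almost unbiased before it is used (Lemma \ref{lem:debias}).

\begin{algorithm}[ht]
\caption{(Zeroth-Order) Stochastic Accelerated Proximal Point (\texttt{SAPP}, \texttt{ZO-SAPP})}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization}: $x_0=0$, $S=\lceil32\ell\Delta/\epsilon^2\rceil$, $J=\lceil\log_2\kappa\rceil$, $\delta=(12(J+1))^{-2}$.
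\FOR{$t=0,\dots,S-1$}
\STATE $x_{t+1}\leftarrow\mathtt{Prox}(2\ell,x_t,\delta)$
\ENDFOR
\STATE Draw $c$ uniformly from $x_0,\dots,x_{S-1}$.
\FOR{$j=0,\dots,J$}
\STATE $\hat x\leftarrow\mathtt{Prox}(2^{j+1}\ell,c,\delta)$, and then $c\leftarrow(c+\hat x)/2$
\ENDFOR
\STATE Return $\hat x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item \texttt{SAPP} returns an $\epsilon$-stationary point using, in expectation, $\tO((\rho_1+\rho_2)\kappa^{3/5}\ell\Delta\epsilon^{-2})$ stochastic gradients.
\item There is an absolute constant $C$ such that, if $\mu\le\epsilon/((2\kappa)^C\ell\sqrt{d_1+d_2})$, then \texttt{ZO-SAPP} returns an $\epsilon$-stationary point using, in expectation, $\tO((\rho_1d_1+\rho_2d_2)\kappa^{3/5}\ell\Delta\epsilon^{-2})$ function values.
\end{enumerate}
\end{theorem}

\begin{remark}
The exponent comes from a trade-off. If the top layer takes $T$ steps, then each step needs relative variance $1/T$, and the noise costs $T^2$ in total. The lower layers cost $\kappa^{3/4}T^{-1/2}$ in total. Full dual acceleration, $T=\sqrt\kappa$, gives a bound linear in $\kappa$. The two costs balance at $T=\kappa^{3/10}$.
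\end{remark}

\begin{remark}
The individual tools are known: acceleration under SGC \cite{VBS19}, dual proximal acceleration \cite{LJJ20b,YZKH20}, alternation for weakly coupled problems \cite{WL20}, multilevel debiasing \cite{BG15,ACJJS21}, and recursive regularization \cite{AZ18}. Wu et al.\ \cite{Wu26} combine debiasing, acceleration and recursive regularization under bounded variance. What we add is the three-layer balance and an analysis in relative errors.
\end{remark}

\begin{proposition}\label{prop:one}
If Assumptions \ref{A1} and \ref{A2} hold with $\rho_1=1$, then a zero-respecting algorithm finds an $\epsilon$-stationary point with $\tO(\rho_2\sqrt\kappa\,\ell\Delta\epsilon^{-2})$ first-order calls in expectation.
\end{proposition}

\section{Conclusions}\label{sec:concl}

Blockwise strong growth preserves the deterministic dependence on $\epsilon$, but not the deterministic dependence on $\kappa$. For zero-respecting methods the optimal exponent of $\kappa$ lies in $[13/24,\,3/5]$. We have not determined its exact value. The upper bound holds for both gradients and function values. The lower bound does not cover algorithms that query in dense random directions, such as Gaussian zeroth-order methods, and extending it to them is open.

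\begin{thebibliography}{99}\small
\bibitem{AZ18} Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
\bibitem{ACDFSW23} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
\bibitem{ACJJS21} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.
\bibitem{BG15} J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference, 2015.
\bibitem{CDHS21} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II: first-order methods. Math. Program., 2021.
\bibitem{LTZJ21} H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS, 2021.
\bibitem{LJJ20a} T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.
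\bibitem{LJJ20b} T. Lin, C. Jin, M. Jordan. Near-optimal algorithms for minimax optimization. COLT, 2020.
\bibitem{MPS24} A. Mishkin, M. Pilanci, M. Schmidt. Faster convergence of stochastic accelerated gradient descent under interpolation. arXiv:2404.02378.
\bibitem{NS17} Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. Found. Comput. Math., 2017.
\bibitem{Sha17} O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. JMLR, 2017.
\bibitem{SBDGL24} E. Statkevich, S. Bondar, D. Dvinskikh, A. Gasnikov, A. Lobanov. Gradient-free algorithm for saddle point problems under overparametrization. arXiv:2406.02308.
\bibitem{VBS19} S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.
\bibitem{WL20} Y. Wang, J. Li. Improved algorithms for convex-concave minimax optimization. NeurIPS, 2020.
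\bibitem{WBMR} Z. Wang, K. Balasubramanian, S. Ma, M. Razaviyayn. Zeroth-order algorithms for nonconvex-strongly-concave minimax problems with improved complexities. arXiv:2001.07819.
\bibitem{Wu26} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229.
\bibitem{YZKH20} J. Yang, S. Zhang, N. Kiyavash, N. He. A catalyst framework for minimax optimization. NeurIPS, 2020.
\bibitem{ZWY26} S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.
\bibitem{ZYGKH21} S. Zhang, J. Yang, C. Guzm\'an, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021.
\bibitem{ZAG22} X. Zhang, N. S. Aybat, M. G\"urb\"uzbalaban. SAPD+: an accelerated stochastic method for nonconvex-concave minimax problems. NeurIPS, 2022.
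\bibitem{Zhou26} Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.
\end{thebibliography}

\appendix

\section{Technical Preparations}

\begin{lemma}[{\cite[Lemma 4.3]{LJJ20a}; see \cite[Appendix A]{ZWY26} for unbounded domains}]\label{lem:g}
Under Assumption \ref{A1}, $y^*$ is $\kappa$-Lipschitz, $\nabla g(x)=\nabla_xf(x,y^*(x))$ is $(1+\kappa)\ell$-Lipschitz, and $g+\frac\ell2\|\cdot\|^2$ is convex.
\end{lemma}

\begin{lemma}\label{lem:zo}
Under Assumptions \ref{A1} and \ref{A2}, $\|\E G_\mu-\nabla_xf\|^2\le e_\mu$ and $\E\|G_\mu\|^2\le12\rho_1d_1(\|\nabla_xf\|^2+e_\mu)$.
\end{lemma}
\begin{proof}
Fix $\xi$ and write $G_\mu=\phi(u)u$. The function $\phi$ is odd, so the Gaussian Poincar\'e inequality gives $\E\phi^2\le\E\|\nabla\phi\|^2$. For compactly supported $\phi$, integration by parts gives
\[
\E\phi^2\|u\|^2=d_1\E\phi^2+2\E\phi\langle u,\nabla\phi\rangle\le d_1\E\phi^2+\tfrac12\E\phi^2\|u\|^2+2\E\|\nabla\phi\|^2 .
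\]
The resulting bound $\E\phi^2\|u\|^2\le2d_1\E\phi^2+4\E\|\nabla\phi\|^2$ extends to general $\phi$ by cutoff and Fatou's lemma. Since $\E\|\nabla\phi\|^2\le\E\|\nabla_xF(x+\mu u,y,\xi)\|^2$, averaging over $\xi$ gives
\[
\E\|G_\mu\|^2\le(2d_1+4)\rho_1\E\|\nabla_xf(x+\mu u,y)\|^2\le12\rho_1d_1(\|\nabla_xf\|^2+e_\mu).
\]
The bias bound follows from Stein's identity $\E G_\mu=\E\nabla_xf(x+\mu u,y)$.
\end{proof}

The next lemma describes the noise that an accelerated method tolerates.

\begin{lemma}\label{lem:agd}
Let $h$ be $L$-smooth and $\alpha$-strongly convex with $\min h=0$, and let $B\ge0$. Suppose that at any point $w$ we can draw $\hat G$ with
\[
\E\|\hat G-\nabla h(w)\|^2\le\tfrac12\|\nabla h(w)\|^2+\tfrac14\sqrt{\alpha L}\,(h(w)+B),\qquad
\|\E\hat G-\nabla h(w)\|^2\le\tfrac\alpha{16}(h(w)+B).
\]
Put $\theta=\frac14\sqrt{\alpha/L}$, start from $u_0=v_0$, and iterate
\[
w=\frac{u+2\theta v}{1+2\theta},\qquad u^+=w-\frac{\hat G}L,\qquad v^+=(1-\theta)v+\theta w-\frac\theta\alpha\hat G .
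\]
Then $\E h(u_k)\le3e^{-3\theta k/4}h(u_0)+2B$.
\end{lemma}
\begin{proof}
Let $u^*$ be the minimizer and $\mathcal E=\frac12h(u)+\frac\alpha2\|v-u^*\|^2$. Write $G=\nabla h(w)$, $b=\E\hat G-G$, $V=\E\|\hat G-G\|^2$ and $\bar v=(1-\theta)v+\theta w$. Smoothness gives $\E h(u^+)\le h(w)-(\|G\|^2-V)/(2L)$. Since $2\theta(v-w)=w-u$, strong convexity gives
\[
-\theta\langle G,\bar v-u^*\rangle\le-\theta h(w)-\tfrac{\theta\alpha}2\|w-u^*\|^2+\tfrac{1-\theta}2\big(h(u)-h(w)\big).
\]
We also have $\|\bar v-u^*\|^2\le(1-\theta)\|v-u^*\|^2+\theta\|w-u^*\|^2$ and $\frac{\theta^2}{2\alpha}\E\|\hat G\|^2\le(\|G\|^2+V)/(16L)$. Expanding $\|v^+-u^*\|^2$ and adding these bounds yields
\[
\E\mathcal E^+\le(1-\theta)\mathcal E-\tfrac\theta2h(w)-\tfrac3{16L}\|G\|^2+\tfrac5{16L}V+\theta\|b\|\|\bar v-u^*\| .
\]
By the hypotheses and $\theta\le1/4$,
\begin{align*}
\tfrac5{16L}V&\le\tfrac5{32L}\|G\|^2+\tfrac{5\theta}{16}(h(w)+B),\\
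\|b\|\|\bar v-u^*\|&\le\tfrac\alpha8\|\bar v-u^*\|^2+\tfrac2\alpha\|b\|^2\le\tfrac14\mathcal E+\tfrac1{16}h(w)+\tfrac18(h(w)+B).
\end{align*}
Hence $\E\mathcal E^+\le(1-\frac{3\theta}4)\mathcal E+\frac{7\theta}{16}B$. The claim follows from $h(u)\le2\mathcal E$ and $\mathcal E_0\le\frac32h(u_0)$.
\end{proof}

We also need the multilevel construction of \cite{BG15,ACJJS21} in relative form.

\begin{lemma}\label{lem:debias}
Let $Z$ be a point of a Euclidean space and $R\ge0$, both unknown. Suppose that for each $\delta\in(0,1]$ we can draw $\hat z$ with $\E\|\hat z-Z\|^2\le\delta R^2$ at expected cost $\tO(T+1/\delta)$. Then for any $\nu\in(0,1/2]$ we can also ensure $\|\E\hat z-Z\|^2\le\nu R^2$. The cost grows by a power of $\log(1/\nu)$.
\end{lemma}
\begin{proof}
Let $k=\lceil\log_2(1/\nu)\rceil$, and let $z_j$ be an estimate of accuracy $\delta_j=2^{-j}\delta/(14k)$. Draw $I\ge1$ independently with $\Pr(I=j)=2^{-j}$. Return $z_0+2^I(z_I-z_{I-1})$ if $I\le k$, and $z_0$ otherwise. The mean is $\E z_k$, which gives the bias bound. The mean squared error is at most $(2\delta_0+2\sum_{j=1}^k2^j\cdot6\delta_j)R^2\le\delta R^2$. Level $j$ costs $\tO(T+2^jk/\delta)$ and is computed with probability $\cO(2^{-j})$.
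\end{proof}

\section{Analysis of the hard instance (Theorem \ref{thm:lower})}

For a chain $C=C_{n,K,\omega}$, write $\phi_i=\omega y_i$ and $\phi_0=K$. For $1\le i\le n$,
\begin{align}
\partial_{x_i}C&=\phi_i-\gamma\phi_{i-1}-1+\cos(Ax_i)\,\chi(\phi_{i-1}/K),\label{dx}\\
\partial_{y_i}C&=\omega\Big[x_i-\gamma x_{i+1}-\frac{2\phi_i}{K^2}+\frac{\sin(Ax_{i+1})\,\chi'(\phi_i/K)}{AK}\Big].\label{dy}
\end{align}
We use the following fact twice. If $\Phi_k\ge aK$ and $\Phi_i\ge\gamma\Phi_{i-1}+a+r_i$ for $k<i\le j$, then
\begin{equation}\label{flux}
\Phi_j\ge aK-\sqrt K\,\|r\| .
\end{equation}
Indeed, $\Phi_i-aK\ge\gamma(\Phi_{i-1}-aK)+r_i$, and Cauchy--Schwarz applies with $\sum_{i\ge0}\gamma^{2i}\le K$.

\begin{lemma}\label{lem:class}
The function \eqref{instance} is $L_0$-smooth for an absolute constant $L_0$, and it is $m^{-12}$-strongly concave in $Y$. Moreover, $Y^*(0)=0$, $g(0)=0$ and $\inf g\ge-2n$.
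\end{lemma}
\begin{proof}
The function is a sum of terms whose gradients are Lipschitz with absolute constants, and each coordinate occurs in a bounded number of terms. This gives $L_0$.

By \eqref{dy}, the dual Hessian of a chain is diagonal with entries at most $-\omega^2/K^2$. This equals $-m^{-12}$ for both chains. The map $t\mapsto\Psi(a)\Psi(t)-(|t|-s)_+^2$ is concave, because $\Psi''=0$ on $[-s,s]$ and $|\Psi(a)\Psi''(t)|\le2$. Also, $\Upsilon$ is convex and $Q$ is $m^{-12}$-strongly convex.

We have $f(0,Y)\le0=f(0,0)$. Finally, $C_{n,K,\omega}(x,y)=-n$ for every $x$ when all $\phi_i=K$. Making this choice in both chains and setting $p^i=q^i=0$ shows that $g\ge-2n$.
\end{proof}

\begin{lemma}\label{lem:large}
If $x_n=0$, then $\|\nabla g(X)\|\ge\sqrt K/8$.
\end{lemma}
\begin{proof}
Let $Y=Y^*(X)$, so that $\nabla_Yf=0$ and $\nabla g=\nabla_Xf$. Let $k<n$ be the last index with $x_k>3$, or $k=0$ if there is none. If $k\ge1$, then $x_k-\gamma x_{k+1}\ge3/K$, and \eqref{dy} gives $\phi_k\ge K$. If $k=0$, this holds by definition. Equation \eqref{dy} also gives $\phi_n=0$. Let $j>k$ be the first index with $\phi_j<K/2$.

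Stationarity in $q^i$ gives $q_0^i(x_i-\Upsilon'(q^i_0))=2Q(q^i)$. For $i>k$ this forces $q^i_0\le1/4$, since otherwise the left side would be $q_0^i(x_i-3)\le0$.

Put $\Phi_0=K$ and $\Phi_i=\phi_i+\Psi'(x_i-\gamma x_{i+1})\Psi(p^i_0)$. Then $|\Phi_i-\phi_i|\le12m^2\le K/8$. For $k<i\le j$ the cutoff in \eqref{dx} vanishes, so
\[
\partial_{x_i}f=\Phi_i-\gamma\Phi_{i-1}-1+q_0^i .
\]
Thus \eqref{flux} applies with $a=3/4$ and $r_i=\partial_{x_i}f$. It gives $5K/8\ge\Phi_j\ge3K/4-\sqrt K\|\nabla g(X)\|$.
\end{proof}

The next lemma supplies the noise budget. It holds at arbitrary points $(X,Y)$.

\begin{lemma}\label{lem:budget}
\begin{enumerate}[(a)]
\item If $v_{nm}=0$, then $\|\nabla_Xf\|\ge m^{5/2}/2$.
\item If $p^i_m=0$, then $\|\nabla_Yf\|\ge|p^i_0|/(2m^2)$.
\item If $p^i_m=q^i_m=x_{i+1}=0$, then $\|\nabla_Yf\|\ge|x_i|/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider any chain $C_{n,K,\omega}$ with $y_n=0$, and let $j$ be the first index with $\phi_j<K/2$. Then \eqref{dx} and \eqref{flux}, with $k=0$ and $a=1$, give $\|\nabla_xC\|\ge\sqrt K/2$. For the rescaled second chain this reads $\|\nabla_uf\|\ge m^{-1/2}m^3/2$, which is (a).

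The gradient of $f$ in a decoy block $p$ has the form $G=Pe_0-\nabla Q(p)$, where $P$ is a scalar and $e_0$ is the first unit vector. We claim that
\begin{equation}\label{lever}
p_m=0\quad\Longrightarrow\quad|P|\le2\|G\|\ \text{ and }\ |p_0|\le2m^2\|G\| .
\end{equation}
Let $G'=G+m^{-12}p$. Put $t_1=p_0/\sqrt m-p_1$, $t_k=p_{k-1}-p_k$ for $2\le k\le m$, and $t_{m+1}=0$. Then $G'_0=P-t_1/\sqrt m$ and $G'_k=t_k-t_{k+1}$ for $k\ge1$. Hence $t_k=\sum_{l\ge k}G'_l$, so $|t_k|\le\sqrt m\|G'\|$ and $|P|\le\sqrt2\|G'\|$. Summing the $t_k$ back from $p_m=0$ gives $|p_0|\le m^2\|G'\|$ and $\|p\|\le\sqrt2m^2\|G'\|$. The last bound implies $\|G'\|\le\sqrt2\|G\|$. This proves \eqref{lever}, and with it (b).

For (c) we distinguish three cases. If $|x_i|\ge6$, the block $q^i$ has $|P|\ge|x_i|-3\ge|x_i|/2$. If $|x_i|<6$ and $|p_0^i|\le s$, the block $p^i$ has $P=x_i$. In both cases \eqref{lever} applies. If $|x_i|<6$ and $|p^i_0|>s$, then (b) gives $\|\nabla_Yf\|\ge3$.
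\end{proof}

We now build a function whose gradient contains the two signals to be withheld. Call $(x_i,y_i,p^i,q^i)$ \emph{group $i$}. For $i<n$, a point is \emph{at front $i$} if it vanishes on all later groups and $y_i=p^i_m=q^i_m=v_{nm}=0$. At such a point,
\begin{equation}\label{signals}
\partial_{y_i}f=\omega x_i,\qquad\partial_{x_{i+1}}f=-\gamma\Psi'(x_i)\Psi(p_0^i).
\end{equation}

\begin{lemma}\label{lem:noise}
There is a $C^1$ function $W$ with the following properties.
\begin{enumerate}[(a)]
\item Everywhere, $\|\nabla_XW\|\le40Am^{-1/2}\|\nabla_Xf\|$ and $\|\nabla_YW\|\le40Am^{-1/2}\|\nabla_Yf\|$.
\item At front $i$, $\partial_{y_i}W=\partial_{y_i}f$ and $\partial_{x_{i+1}}W=\partial_{x_{i+1}}f$.
\item If a coordinate is zero, then so is the partial derivative of $W$ in it. The only possible exceptions are $y_i$ when $x_i\ne0$, and $x_{i+1}$ when $p^i_0\ne0$.
\end{enumerate}
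\end{lemma}
\begin{proof}
Let $w(b)=\nu b^2/(1+b^4)$, where $\nu>0$ is small in terms of $n$ and $m$. Then $w$ and $|b|w$ are at most $\nu\min\{|b|,1\}$, and $|w'|\le2\nu$. A \emph{patch} is a function
\[
P=a\,t\,\chi\big(t/w(b)^2\big)\,\chi\big(\|Z\|^2/w(b)^2\big),
\]
taken to be $0$ when $b=0$. Let $W$ be the sum over $i<n$ of the following two patches:
\[
\begin{array}{lllll}
\text{dual:}& t=y_i,& b=x_i,& a=\omega x_i,& Z=(x_{i+1},\dots,x_n,p_m^i,q_m^i,v_{nm});\\[2pt]
\text{primal:}& t=x_{i+1},& b=p_0^i,& a=-\gamma\Psi'(x_i)\Psi(p^i_0),& Z=(p_0^{i+1},\dots,p_0^n,p^i_m,v_{nm}).
\end{array}
\]
In both, $|a|\le|b|$ and $\|\nabla a\|\le3$. Call a patch \emph{active} at a point if $b\ne0$, $|t|\le w^2$ and $\|Z\|\le w$. For an active patch, $|\partial_tP|\le A|a|$. The rest of $\nabla P$, which we call the remainder, has norm $\cO(w^2+|b|w)=\cO(\nu\min\{|b|,1\})$. As $b\to0$ we have $P=\cO(b^2)$ and $\nabla P=\cO(|b|)$. So $P$ is $C^1$, and its gradient vanishes wherever it is not active.

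Property (c) holds because $P$ is even in each coordinate of $Z$, $\nabla P=0$ at $b=0$, and $\Psi''(0)=0$. At front $i$, both patches of index $i$ have $t=0$ and $Z=0$, so $\partial_tP=a$. By the argument for (c), no other patch contributes to these two derivatives. With \eqref{signals}, this proves (b).

For (a), note that setting $Z=0$ in an active patch changes $\nabla f$ by at most $L_0\nu\min\{|b|,1\}$. For small $\nu$, Lemma \ref{lem:budget} therefore gives
\[
\|\nabla_Xf\|\ge m^{5/2}/3,\qquad
\|\nabla_Yf\|\ge\begin{cases}|b|/5&\text{for an active dual patch},\\|b|/(3m^2)&\text{for an active primal patch}.\end{cases}
\]
Hence, for small $\nu$, all remainders together have norm at most $m^{-1/2}\min\{\|\nabla_Xf\|,\|\nabla_Yf\|\}$.

It remains to bound the terms $\partial_tP$. If $i$ is the least index of an active dual patch, then $\sum_{k\ge i}x_k^2\le2x_i^2$. So the dual patches contribute a vector of norm at most $\sqrt2A\omega|x_i|\le8Am^{-1/2}\|\nabla_Yf\|$. If $i$ is the least index of an active primal patch, then $\sum_{k>i}(p^k_0)^2\le1$. So the primal patches contribute at most $A(2s+1)\le39Am^{-1/2}\|\nabla_Xf\|$.
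\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
\emph{The samples.} Put $\pi=(40A)^2/m\le1$. Let $\xi_1\sim\mathrm{Bernoulli}(2/\rho)$ and $\xi_2\sim\mathrm{Bernoulli}(\pi)$ be independent, and define
\[
F=\frac{\rho\,\xi_1}2\Big[f+\Big(\frac{\xi_2}\pi-1\Big)W\Big].
\]
This is unbiased. By Lemma \ref{lem:noise}(a), in each block $\E\|\nabla F\|^2\le\frac\rho2(\|\nabla f\|^2+\|\nabla W\|^2/\pi)\le\rho\|\nabla f\|^2$. So Assumption \ref{A2} holds.

\emph{Progress.} Calls with $\xi_1=0$ reveal nothing, so we index time by the other calls. Let $N$ be the total number of calls, $N_1$ the number with $\xi_1=1$, and $N_2$ the number with $\xi_1=\xi_2=1$. We claim that $x_n$ can be revealed only if
\begin{equation}\label{count}
N_1/m+N_2\ge n-1 .
\end{equation}
We may assume $N_1<nm$. Equations \eqref{instance}, \eqref{dx}, \eqref{dy} and Lemma \ref{lem:noise}(c) give two facts.
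\begin{itemize}
\item Each of the lists $(u_1,v_1,u_2,v_2,\dots)$, $(p^i_0,\dots,p^i_m)$ and $(q_0^i,\dots,q^i_m)$ is revealed in order, at most one coordinate per call. In particular, $v_{nm}=0$ in every query.
\item If a query vanishes on all groups after $i\ge0$, then so does the answer, except possibly at $x_{i+1}$.
\end{itemize}
Let $T_i$ be the time at which $x_i$ is revealed. By the second fact, at that time $x_i$ is the only revealed coordinate in groups $i,\dots,n$. By the first, $p_m^i=q_m^i=0$ in the next $m$ queries. These queries are therefore at front $i$ as long as $y_i$ and $x_{i+1}$ are unrevealed. At front $i$, a call with $\xi_2=0$ reveals neither of them, by Lemma \ref{lem:noise}(b). So each interval $(T_i,T_{i+1}]$ has length greater than $m$ or contains a call with $\xi_2=1$. This proves \eqref{count}.

Each sample is drawn after the decision to make the call, so $\E N_1=2\E N/\rho$ and $\E N_2=\pi\E N_1$. Suppose that $\E N\le\rho(n-1)/(8\pi)$. Since $1/m\le\pi$, Markov's inequality shows that \eqref{count} has probability at most $1/2$. By Lemma \ref{lem:large}, the output then satisfies $\E\|\nabla g\|^2\ge K/128$.

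\emph{Scaling.} Replace $F(z)$ by $(\ell\beta^2/L_0)F(z/\beta)$, and choose
\[
m=\big\lfloor(\kappa/L_0)^{1/12}\big\rfloor,\qquad\beta=\frac{12L_0\epsilon}{\ell\sqrt K},\qquad n=\Big\lfloor\frac{K\ell\Delta}{288L_0\epsilon^2}\Big\rfloor .
\]
For large $\kappa_0$ we have $m\ge(40A)^2$ and $n\ge2$. Scaling preserves Assumption \ref{A2}, and Lemma \ref{lem:class} gives Assumption \ref{A1} with $D=0$. The bound $K/128$ becomes $144\epsilon^2/128>\epsilon^2$. An $\epsilon$-stationary output therefore requires
\[
\E N>\frac{\rho(n-1)}{8\pi}=\Omega\Big(\rho\,m^{13/2}\frac{\ell\Delta}{\epsilon^2}\Big)=\Omega\Big(\rho\,\kappa^{13/24}\frac{\ell\Delta}{\epsilon^2}\Big).\qedhere
\]
\end{proof}

\section{Convergence analysis of \texttt{SAPP} and \texttt{ZO-SAPP} (Algorithm \ref{alg})}\label{app:upper}

We measure cost in units of $\rho_1+\rho_2$ gradients, or of $\rho_1d_1+\rho_2d_2$ function values. A $\delta$-estimate then costs $\cO(1/\delta)$. Write $\|(x,y)\|_\lambda^2=\lambda_1\|x\|^2+\lambda_2\|y\|^2$. For $\delta\in(0,1]$ and $\varrho>0$, a \emph{$(\delta,\varrho)$-solver for $\lambda$} maps any center $\bar z=(c,w)$ to a random point $\hat z$ with
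\[
\E\|\hat z-Z\|_\lambda^2\le\delta R^2,\qquad\text{where } Z=Z_\lambda(\bar z)\text{ and } R^2=\|Z-\bar z\|_\lambda^2+\varrho .
\]

\begin{lemma}[Bottom layer]\label{lem:bottom}
Let $\lambda_1\ge4\ell$, $\lambda_2\ge\tau$, $\lambda_1\lambda_2\ge16\ell^2$ and $e_\mu\le2^{-12}\tau\delta\varrho$. Then there is a $(\delta,\varrho)$-solver for $\lambda$ of cost $\tO(\sqrt{\ell/\lambda_2}+1/\delta)$.
\end{lemma}
\begin{proof}
Let $\bar y(x)$ maximize $f(x,\cdot)-\frac{\lambda_2}2\|\cdot-w\|^2$. This map is $(\ell/\lambda_2)$-Lipschitz. The point $Z$ is fixed by
\[
T(x,y)=\big(c-\nabla_xf(x,y)/\lambda_1,\ \bar y(x)\big),
\]
and the hypotheses on $\lambda$ give $\|T(z)-Z\|_\lambda^2\le\frac18\|z-Z\|^2_\lambda$. With $\delta'=\delta/16$, we compute a point $z^+$ such that
\begin{equation}\label{approxT}
\E\|z^+-T(z)\|_\lambda^2\le\delta'\big(\|T(z)-\bar z\|_\lambda^2+\varrho\big).
\end{equation}

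For the first component we use a $\delta'$-estimate of $\nabla_xf$. By \eqref{estimate}, it contributes at most $\delta'(\|\nabla_xf\|^2/\lambda_1+\varrho/2)$ to the left side.

For the second component, let $h$ be $-f(x,\cdot)+\frac{\lambda_2}2\|\cdot-w\|^2$ minus its minimum. Put $L=\ell+\lambda_2$, $\alpha=\lambda_2$ and $r=\|\bar y(x)-w\|$. We have $\nabla_yf=\lambda_2(y-w)-\nabla h$ and $\|y-w\|^2\le4h/\lambda_2+2r^2$. So an $\eta$-estimate of $\nabla_yf$ gives an estimate of $\nabla h$ with squared bias at most $e_\mu$ and mean squared error at most
\[
2\eta\|\nabla h\|^2+8\eta\lambda_2(h+\lambda_2r^2/2)+2e_\mu .
\]
For $\eta=\min\{\frac14,\frac{\delta'}{128}\sqrt{L/\lambda_2}\}$, Lemma \ref{lem:agd} applies with $B=\delta'(\lambda_2r^2+\varrho/2)/8$. Start at $w$, where $h\le Lr^2/2$. After $\tO(\sqrt{L/\lambda_2})$ steps we have $\E h\le4B$, so this component contributes at most $8B$. This proves \eqref{approxT}, at cost $\tO(\sqrt{L/\lambda_2}+1/\delta)$.

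From \eqref{approxT} we obtain
\[
\E\|z^+-Z\|_\lambda^2\le(2+4\delta')\|T(z)-Z\|_\lambda^2+4\delta'R^2\le\tfrac12\|z-Z\|_\lambda^2+\tfrac\delta4R^2 .
\]
Starting from $\bar z$, it suffices to take $\lceil\log_2(2/\delta)\rceil$ iterations.
\end{proof}

\begin{lemma}[Middle layer]\label{lem:middle}
Let $\lambda_1\ge2\ell$ and $\tau\le\lambda_2\le\ell$. If $e_\mu/(\ell\varrho)$ is at most a suitable fixed power of $\delta/(2\kappa)$, then there is a $(\delta,\varrho)$-solver for $\lambda$ of expected cost $\tO((\ell/\lambda_2)^{3/4}+1/\delta)$.
\end{lemma}
\begin{proof}
In this proof, norms and inner products are those of $\|\cdot\|_\lambda$. Since $f+\frac\ell2\|x\|^2$ is convex-concave, the operator
\[
\mathcal V(z)=(\nabla_xf/\lambda_1,\,-\nabla_yf/\lambda_2)+z-\bar z
\]
is $\frac12$-strongly monotone. It vanishes at $Z$. Let $M=4\sqrt{\ell/\lambda_2}$. Given $z$, put $z'=z+(\bar z-z)/M$ and $U=Z_{M\lambda}(z')$. The optimality condition for $U$ is $\mathcal V(U)=(M-1)(z-U)$. Hence $2\langle z-U,U-Z\rangle\ge\|U-Z\|^2/(M-1)$, that is,
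\begin{equation}\label{firm}
\|U-Z\|^2\le(1-1/M)\big(\|z-Z\|^2-\|U-z\|^2\big).
\end{equation}

The pair $M\lambda$ satisfies the hypotheses of Lemma \ref{lem:bottom}. Apply that lemma with $\varrho/M$ in place of $\varrho$. Then apply Lemma \ref{lem:debias} with accuracy $\delta'=\min\{1/8,M\delta/64\}$ and $\nu=\delta'/(2M)$. We get an estimate $z^+$ of $U$ with mean squared error at most $\delta'R_1^2$ and squared bias at most $\nu R_1^2$, where
\[
R_1^2=\|U-z'\|^2+\frac\varrho{M^2}\le2\|U-z\|^2+\frac4{M^2}\big(\|z-Z\|^2+R^2\big).
\]
Young's inequality for the bias term, \eqref{firm} and $M\ge4$ now give
\[
\E\|z^+-Z\|^2\le\Big(1+\frac1{2M}\Big)\|U-Z\|^2+2\delta'R_1^2\le\Big(1-\frac1{4M}\Big)\|z-Z\|^2+\frac{8\delta'}{M^2}R^2 .
\]
Start from $\bar z$ and take $\lceil4M\log(2/\delta)\rceil$ steps. The error is then at most $\delta R^2/2+32\delta'R^2/M\le\delta R^2$. Each step costs $\tO(\sqrt M+1/(M\delta))$, and the total is $\tO(M^{3/2}+1/\delta)$.
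\end{proof}

\begin{lemma}[Top layer]\label{lem:top}
Let $2\ell\le\lambda_1\le4\kappa\ell$, and let $x^*$ minimize $g+\frac{\lambda_1}2\|\cdot-c\|^2$. Put $v=\lambda_1(c-x^*)=\nabla g(x^*)$. If $e_\mu/\epsilon^2$ is at most a suitable fixed power of $\delta/(2\kappa)$, then there is a routine $\mathtt{Prox}(\lambda_1,c,\delta)$ whose output satisfies
\begin{equation}\label{prox}
\lambda_1^2\,\E\|\hat x-x^*\|^2\le\delta(\|v\|^2+\epsilon^2).
\end{equation}
Its expected cost is $\tO\big(\kappa^{3/5}\delta^{-1}\log(2+\ell\|c\|/\epsilon)\big)$.
\end{lemma}
\begin{proof}
Let $\varphi=f+\frac{\lambda_1}2\|x-c\|^2$. It is $(\lambda_1/2)$-strongly convex in $x$ and has saddle point $(x^*,y^*(x^*))$. The function $\psi=\min_x\varphi(x,\cdot)$ is $\tau$-strongly concave. Put $\lambda_2=\ell\kappa^{-2/5}$, $\varrho=\epsilon^2/\lambda_1$ and $E_0=(\|v\|^2+\epsilon^2)/\lambda_1$. Consider the Moreau envelope
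\[
h(w)=\max\psi-\max_y\Big[\psi(y)-\frac{\lambda_2}2\|y-w\|^2\Big].
\]
It is $\lambda_2$-smooth and $(\tau/2)$-strongly convex, with minimum $0$ at $y^*(x^*)$. Writing $(x_w,y_w)=Z_\lambda(c,w)$, we have $\nabla h(w)=\lambda_2(w-y_w)$. Since $x_w$ minimizes $\varphi(\cdot,y_w)$ and $\varphi(x^*,y_w)\le\max\psi$,
\begin{equation}\label{gap}
h(w)\ge\frac{\lambda_1}4\|x_w-x^*\|^2+\frac{\lambda_2}2\|y_w-w\|^2 .
\end{equation}
It follows that $\|Z_\lambda(c,w)-(c,w)\|_\lambda^2+\varrho\le8(h(w)+E_0)$.

Estimate $y_w$ by Lemmas \ref{lem:middle} and \ref{lem:debias}, with accuracy $\delta'=10^{-4}\delta\kappa^{-3/10}$ and $\nu=10^{-4}\delta\kappa^{-3/5}$. This costs $\tO(\kappa^{3/10}/\delta)$. The resulting estimate of $\nabla h(w)$ has mean squared error at most $8\lambda_2\delta'(h+E_0)$ and squared bias at most $8\lambda_2\nu(h+E_0)$. Since $\lambda_2/\tau=\kappa^{3/5}$, Lemma \ref{lem:agd} applies with $B=\delta E_0/32$.

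Start that method at the origin. By Lemma \ref{lem:g},
\[
h(0)\le\frac\ell2\big(D+\kappa\|c\|+\kappa\|x^*-c\|\big)^2\le\Big(\frac{\ell\lambda_1(D+\kappa\|c\|)^2}{\epsilon^2}+\kappa^2\Big)E_0 .
\]
The factor in front of $E_0$ is known to the algorithm. After $\tO(\kappa^{3/10}\log(2+\ell\|c\|/\epsilon))$ steps we reach a point $w$ with $\E h(w)\le3B$. Let $\hat x$ be the first component of one more $(\delta',\varrho)$-solve at $(c,w)$. By \eqref{gap},
\[
\lambda_1\E\|\hat x-x^*\|^2\le8\E h(w)+16\delta'(\E h(w)+E_0)\le\delta E_0 .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
The condition on $e_\mu$ in Lemma \ref{lem:top} is trivial in Part 1. In Part 2 it holds once $C$ is large enough.

\emph{First loop.} Let $\bar g(c)=\min_x\{g(x)+\ell\|x-c\|^2\}$. Let $x_t^*$ be the minimizer for $c=x_t$, and put $v_t=2\ell(x_t-x_t^*)$. Testing the minimum that defines $\bar g(x_{t+1})$ at $x_t^*$ gives
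\[
\bar g(x_{t+1})\le\bar g(x_t)-\frac{\|v_t\|^2}{4\ell}+\ell\|x_{t+1}-x_t^*\|^2 .
\]
We sum over $t$ and use \eqref{prox} together with $\bar g(0)-\inf\bar g\le\Delta$. This yields
\[
\frac1S\sum_{t<S}\E\|v_t\|^2\le\frac{4\ell\Delta/S+\delta\epsilon^2}{1-\delta}\le\frac{\epsilon^2}4 .
\]

\emph{Second loop.} Consider a round with parameter $\lambda_1$, and let $x^*$, $v$ and $\hat x$ be as in Lemma \ref{lem:top}. Up to a constant, the next proximal objective is the current one plus $\frac{\lambda_1}2\|\cdot-\hat x\|^2$. Its minimizer $x^{**}$ therefore satisfies $\|x^{**}-\hat x\|\le\|x^*-\hat x\|$. The next value of $v$ is $v^+=\lambda_1(c+\hat x-2x^{**})$, so
\[
\|v^+\|\le\|v\|+3\lambda_1\|\hat x-x^*\| .
\]
In the last round $\lambda_1\ge(1+\kappa)\ell$, so by Lemma \ref{lem:g} the right side also bounds $\|\nabla g(\hat x)\|$.

Let $a_j=(\E\|v\|^2)^{1/2}$ in round $j$, and let $a_{J+1}=(\E\|\nabla g(\hat x)\|^2)^{1/2}$ for the output. By \eqref{prox} and Minkowski's inequality, $a_{j+1}+\epsilon\le(1+3\sqrt\delta)(a_j+\epsilon)$. Since $a_0\le\epsilon/2$, we conclude that $a_{J+1}\le(\frac32e^{1/4}-1)\epsilon<\epsilon$.

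\emph{Cost.} By \eqref{prox}, each round moves the center by $\cO((\E\|v\|+\epsilon)/\lambda_1)$ in expectation. Thus every center has $\E\|c\|=\cO(S\epsilon/\ell)$. By Jensen's inequality, each of the $S+J+1$ calls to $\mathtt{Prox}$ costs $\tO(\kappa^{3/5})$ units in expectation.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:one}]
When $\rho_1=1$, we have $\nabla_xF=\nabla_xf$ almost surely. We change only the routine $\mathtt{Prox}$, and keep the notation of Lemma \ref{lem:top}. Take $h=\max\psi-\psi$, which is $2\ell$-smooth and $\tau$-strongly convex. Let $x(w)$ minimize $\varphi(\cdot,w)$. Then $\nabla h(w)=-\nabla_yf(x(w),w)$ and, as in \eqref{gap}, $h(w)\ge\frac{\lambda_1}4\|x(w)-x^*\|^2$.

The function $\varphi(\cdot,w)$ has condition number at most $3$. With $\nu=10^{-4}\delta/\kappa$, taking $\cO(\log(1/\nu))$ exact gradient steps from $c$ gives a point $\tilde x$ with $\lambda_1\|\tilde x-x(w)\|^2\le8\nu(h+E_0)$. Use a $\frac14$-estimate of $-\nabla_yf(\tilde x,w)$ to estimate $\nabla h(w)$. Its squared bias is at most $4\ell\nu(h+E_0)$, and its mean squared error is at most $\frac12\|\nabla h\|^2+8\ell\nu(h+E_0)$.

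Lemma \ref{lem:agd} therefore applies with $B=\delta E_0/32$. It reaches $\E h(w)\le3B$ in $\tO(\sqrt\kappa\log(2+\ell\|c\|/\epsilon))$ steps, each using $\tO(\rho_2)$ calls. The point $\tilde x$ computed at the final $w$ satisfies \eqref{prox}. The proof of Theorem \ref{thm:upper} now applies unchanged. In each block, all iterates are linear combinations of oracle answers, so the algorithm is zero-respecting.
\end{proof}

\end{document}
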